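\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Information Freshness Guarantee for Uplink Multiuser MIMO Networks with Partial Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the upper bound of Liu, Wang and Chen on the age of information (AoI) under their dynamic scheduling (DS) policy. In their uplink model, status updates arrive as Bernoulli processes hidden from a multi-antenna base station (BS), and the decoding probability does not increase with the number of transmitting devices. The original proof factorizes the belief of the BS, classifies the reachable beliefs, and estimates the mean local age in each class. We replace these steps by one observation: the BS cannot yet have seen the arrivals of the preceding slot, so they retain their prior probabilities after every history. Counting only these packets proves the bound for the same policy and the same weights, without computing any belief or mean local age. The resulting inequality holds at every finite horizon, and it is strictly stronger unless all arrival rates equal one. The argument also covers the DS policy with a reduced action space and, in symmetric networks, the fixed scheduling policy.
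\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} age of information (AoI) measures how old the newest update held by a receiver is \cite{Kaul}. A common way to keep it small in a multiuser network is to minimize a Lyapunov drift in every slot. Such a policy is analyzed by comparing its drift with that of a stationary randomized scheduler \cite{Neely}. Kadota and Modiano did this for Bernoulli arrivals and single-packet buffers, with a scheduler that knows the local age, i.e., the age of the newest packet at each source \cite[Th.~10]{KM}.

In an uplink, the base station (BS) usually does not know the local ages. Liu, Zhang, Gong and Chen treated a single-antenna BS through a partially observable Markov decision process (POMDP) with explicit beliefs \cite{LZGC}. Liu, Wang and Chen extended this approach to multiple-input multiple-output (MIMO) reception, where the success of one device depends on the hidden buffers of the others \cite{LWC}. Their main performance guarantee, \cite[Th.~1]{LWC}, bounds the AoI of the drift-minimizing dynamic scheduling (DS) policy.

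That guarantee is reached in several stages \cite[Apps.~A--D]{LWC}. The joint belief is shown to factorize. Two families of marginal beliefs are then computed and shown to contain every reachable one. The mean local age is estimated separately on each family, in one case by an inequality from \cite{LZGC}, and the two estimates are merged in the drift comparison.

More recently, Zhao and Kadota analyzed a Max-Weight policy driven by conditional-mean estimates of the ages \cite[Th.~7]{ZK}. Their link reliabilities do not depend on which other devices transmit, so their theorem does not cover the MIMO model, although the comparison can be adapted (see Remark~\ref{rem:mean}). All of these analyses carry the local age, or its conditional mean, through the drift and must then control its size.

We show that \cite[Th.~1]{LWC} needs no such control. Our contributions, all for the model of \cite{LWC}, are as follows.
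\begin{itemize}
\item We prove the theorem from a single event: a packet arrives in slot $t-1$ and is decoded in slot $t$. The resulting drift inequality involves only the AoI, which the BS observes. The complete proof is Appendix~\ref{app:main} and uses no auxiliary result. It works at every horizon and replaces the term $1/\lambda_i^2$ of the original bound by $1$, where $\lambda_i$ is the arrival rate of device $i$.
\item With the same weights, we prove the same bound for the DS policy with action space reduction. In \cite{LWC}, the bound for this variant rests on simulation. For symmetric networks, we also cover the fixed scheduling (FS) policy, with or without the reduction.
\item For completeness, we give a direct derivation of the belief formulas with which \cite{LWC} implements the policy. None of our bounds uses them.
\end{itemize}

We note that the drift comparison itself is standard \cite{Neely,KM}. Packets that are useful only immediately after arrival appear in the bufferless models of \cite{HMD} and \cite[Sec.~4.2]{KM}, and the latter multiplies the arrival and success probabilities to form a virtual channel. We use that idea only in the analysis: the buffers and the policy remain unchanged. The second inequality in \eqref{eq:split} below comes from \cite[proof of Th.~2]{LZGC}, and \cite{LWC} applies it to one of its two belief families. What we add is the observation that it holds after every history, for a reason that requires no knowledge of the beliefs.

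\textbf{\textit{Notations:}} Bold letters denote vectors or tuples, and $|\bm a|$ is the number of ones in a binary vector $\bm a$. Unless indicated otherwise, sums over $i$ run from $1$ to $N$.

\section{System Model and Problem Formulation}

\subsection{Network Model}
We use the model of \cite{LWC}. A BS with $M$ antennas serves $N\ge M$ devices in slotted time. For $t\ge0$, let $x_{t,i}=1$ if an update arrives at device $i$ in slot $t$, and $x_{t,i}=0$ otherwise. These variables are independent, with $\Pr(x_{t,i}=1)=\lambda_i\in(0,1]$. An update arriving in slot $t$ can be sent from slot $t+1$ onward. It stays in the buffer until it is delivered or replaced by a newer one.

In each slot $t\ge1$, the BS schedules at most $M$ devices. A scheduled device is \emph{active} if its buffer is nonempty. The channels are independent across slots and independent of the arrivals. Given the arrivals and the past, the law of the set of decoded devices thus depends only on the set of active devices. When $K$ devices are active, each is decoded with probability $p(K)$, where
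\begin{equation}\label{eq:mono}
p(1)\ge p(2)\ge\cdots\ge p(M)>0.
\end{equation}
The zero-forcing receiver of \cite{LWC} has $p(K)=e^{-c}\sum_{m=0}^{M-K}c^m/m!$ for a constant $c>0$, which satisfies \eqref{eq:mono}.

\subsection{Information Freshness Metric}
The local age $d_{t,i}$ and the AoI $D_{t,i}$ start from $d_{0,i}=D_{0,i}=1$ and obey
\begin{align}
d_{t+1,i}&=\begin{cases}1,&\text{if }x_{t,i}=1,\\ d_{t,i}+1,&\text{otherwise,}\end{cases}\label{eq:d}\\
D_{t+1,i}&=\begin{cases}d_{t,i}+1,&\text{if $i$ is decoded in slot }t,\\ D_{t,i}+1,&\text{otherwise.}\end{cases}\label{eq:D}
\end{align}
We always have $1\le d_{t,i}\le D_{t,i}$, and the buffer is nonempty exactly when $d_{t,i}<D_{t,i}$. In particular,
\begin{equation}\label{eq:basic}
D_{1,i}=2,\qquad 2\le D_{t+1,i}\le D_{t,i}+1 .
\end{equation}
For priorities $\omega_i>0$, the expected weighted sum AoI over $T$ slots is
\begin{equation}
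J_T=\frac1{NT}\sum_{t=1}^T\sum_i\omega_i\E[D_{t,i}].
\end{equation}
The objective is to keep $J=\limsup_{T\to\infty}J_T$ small.

\section{POMDP Formulation}
Only the following definitions are needed to state the policy.

\underline{\textit{Actions:}} The action $\bm a_t$ lies in $\mathcal A=\{\bm a\in\{0,1\}^N:1\le|\bm a|\le M\}$, where $a_i=1$ means that device $i$ is scheduled.

\underline{\textit{Observations:}} The BS learns which scheduled devices are active and which are decoded. It observes $d_{t,i}$ if device $i$ is decoded. It also observes $d_{t,i}$ if the device is scheduled but inactive, since then $d_{t,i}=D_{t,i}$. A failed transmission reveals only that $d_{t,i}<D_{t,i}$.

\underline{\textit{Histories:}} The history $\bm h_t$ lists the actions and observations of slots $1,\dots,t-1$, and it determines $\bm D_t$. A policy chooses $\bm a_t$ as a function of $\bm h_t$. We write $\E_{t,\bm a}$ for the expectation given $\bm h_t$ when action $\bm a$ is applied in slot $t$.

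\underline{\textit{Belief States:}} The belief $\bm B_t$ consists of $\bm D_t$ and the conditional law of $\bm d_t$ given $\bm h_t$.

\section{Dynamic Scheduling Policy}

\subsection{Definition of the DS Policy}
For weights $\beta_i>0$, let $L(t)=\frac1N\sum_i\beta_iD_{t,i}$. The drift of action $\bm a$ is
\begin{equation}\label{eq:drift}
\Delta(t,\bm a)=\E_{t,\bm a}[L(t+1)-L(t)].
\end{equation}
The DS policy chooses an $\bm a_t$ that minimizes $\Delta(t,\bm a)$ over $\mathcal A$, with ties broken arbitrarily. In \cite{LWC} the drift is conditioned on $\bm B_t$. This gives the same quantity, because the law of $\bm D_{t+1}$ depends on the past only through $(\bm d_t,\bm D_t)$ and the action.

\subsection{Upper Bound}
For a probability distribution $\xi$ on $\mathcal A$, define
\begin{equation}\label{eq:psi}
\psi_i=\sum_{\bm a\in\mathcal A}\xi(\bm a)\,a_i\,p(|\bm a|).
\end{equation}

\begin{theorem}\label{th:main}
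Let $\xi$ be any distribution with $\psi_i>0$ for all $i$, and set $\beta_i=\omega_i/(\lambda_i\psi_i)$. For every $T\ge1$, the DS policy satisfies
\begin{equation}\label{eq:main}
J_T\le\frac1N\sum_i\omega_i\left(\frac1{\lambda_i\psi_i}+1\right).
\end{equation}
In particular,
\begin{equation}\label{eq:old}
J\le\frac1N\sum_i\frac{\omega_i}{\lambda_i}\left(\frac1{\psi_i}+\frac1{\lambda_i}\right).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Inequality \eqref{eq:old} is \cite[Th.~1]{LWC}, where $\psi_i>0$ is implicit in the definition of $\beta_i$. The right sides of \eqref{eq:main} and \eqref{eq:old} differ by $\frac1N\sum_i\omega_i(\lambda_i^{-2}-1)$, so the same $\xi$ minimizes both. This minimization is convex \cite[Th.~2]{LWC}, since each $1/\psi_i$ is the reciprocal of a positive linear function of $\xi$.

\begin{remark}
The proof explains the weights. If the action is drawn from $\xi$, then after any history device $i$ delivers a packet of local age one with probability at least $\lambda_i\psi_i$. The weight $\beta_i$ is the priority divided by this probability. Independence between devices is never used. Hence the theorem also holds, with the drift defined by \eqref{eq:drift}, when arrivals are independent across slots but correlated across devices.
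\end{remark}

\subsection{Action Space Reduction}
Let $G_{t,i}=D_{t,i}-\E[d_{t,i}\mid\bm h_t]$, and let $\hat{\bm a}_t(K)$ schedule $K$ devices with the largest values of $\beta_iG_{t,i}$. The reduced DS policy of \cite{LWC} minimizes the drift over the $M$ actions $\hat{\bm a}_t(1),\dots,\hat{\bm a}_t(M)$ only.

\begin{theorem}\label{th:red}
Take $\xi$ and $\beta_i$ as in Theorem~\ref{th:main}. Suppose that in each slot a policy minimizes the drift over a subset of $\mathcal A$ that contains $\hat{\bm a}_t(|\bm a|)$ for every $\bm a$ with $\xi(\bm a)>0$. Then \eqref{eq:main} holds for every $T\ge1$. In particular, it holds for the reduced DS policy.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:red}.
\end{proof}

\begin{remark}\label{rem:mean}
One can instead keep the local age in the drift, in the manner of \cite{KM,ZK}. Inequality \eqref{eq:G} in Appendix~\ref{app:red} holds for all positive weights. Sum its expectation over $t$, use $\E[G_{t,i}]=\E[D_{t,i}]-\E[d_{t,i}]$, and solve \eqref{eq:d} to get $\E[d_{t,i}]=\sum_{k=0}^t(1-\lambda_i)^k\le1/\lambda_i$. The result is
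\[
\frac1T\sum_{t=1}^T\sum_i\beta_i\psi_i\E[D_{t,i}]\le\sum_i\beta_i\left(1+\frac{\psi_i}{\lambda_i}\right).
\]
For the weights of Theorem~\ref{th:main}, this again gives \eqref{eq:old}, because $\beta_i\psi_i\ge\omega_i$. For the weights $\omega_i/\psi_i$, it gives $J_T\le\frac1N\sum_i\omega_i(1/\psi_i+1/\lambda_i)$, which is at least as good as \eqref{eq:main}. The two sets of weights define the same policy when the arrival rates are equal, so \eqref{eq:main} is not sharp in general. Tracking the local age can thus improve the bound, but Theorem~\ref{th:main} needs none of these extra steps.
\end{remark}

\subsection{Evaluation of the Drift}
Explicit beliefs are needed only to run the policy. We now confirm that the closed forms in \cite{LWC} compute the drift \eqref{eq:drift}.

Fix $\bm h_t$ and a device $i$. Let $s<t$ be the last slot in which its local age was observed, with $s=0$ if there is none, and put $k=d_{s,i}$. If the device was scheduled in one of the slots $s+1,\dots,t-1$, let $s+m$ be the first such slot. Otherwise put $m=t-s$. In both cases put $u=t-s-m$, so that $D_{t,i}=k+m+u$.

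\begin{proposition}[cf.\ {\cite[Props.~1 and 2]{LWC}}]\label{prop:belief}
Given $\bm h_t$, the arrival sequences of the devices are independent. If $u=0$, then $x_{s,i},\dots,x_{t-1,i}$ have their prior law. If $u>0$, they have their prior law conditioned on at least one arrival in slots $s,\dots,s+m-1$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:belief}.
\end{proof}

Write $\gamma_i=1-\lambda_i$ and locate the most recent arrival. For $u=0$, the belief gives $d_{t,i}=j$ mass $\lambda_i\gamma_i^{j-1}$ for $1\le j\le m$, and mass $\gamma_i^m$ for $j=k+m$. For $u>0$, the mass is $\lambda_i\gamma_i^{j-1}$ for $1\le j\le u$, and $\lambda_i\gamma_i^{j-1}/(1-\gamma_i^m)$ for $u<j\le u+m$. If $Z_i$ counts the active devices other than $i$, then \eqref{eq:D} and independence give
\[
N\Delta(t,\bm a)=\sum_i\beta_i-\sum_{i:a_i=1}\beta_iG_{t,i}\,\E_{t,\bm a}[p(1+Z_i)].
\]
These are the expressions in \cite[Eqs.~(17), (18) and (21)]{LWC}.

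\section{Policies for Symmetric Networks}
Suppose that $\lambda_i=\lambda$ and $\omega_i=\omega$ for all $i$, and let $n^*$ maximize $np(n)$ over $1\le n\le M$. The FS policy of \cite{LWC} minimizes the drift over the actions with $|\bm a|=n^*$. Its reduced version always selects $\hat{\bm a}_t(n^*)$.

\begin{corollary}\label{cor:sym}
In a symmetric network, the uniform distribution on $\{\bm a:|\bm a|=n^*\}$ minimizes the right sides of \eqref{eq:main} and \eqref{eq:old}. With equal positive weights, the DS policy, the FS policy and their reduced versions all satisfy
\begin{equation}\label{eq:sym}
J_T\le\omega\left(\frac{N}{\lambda n^*p(n^*)}+1\right),\qquad T\ge1.
\end{equation}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:sym}.
\end{proof}

Since $1\le1/\lambda^2$, this recovers \cite[Ths.~3 and 4]{LWC}.

\section{Conclusions}
We proved the AoI guarantee of the DS policy by counting only deliveries of packets from the preceding slot. The history carries no information about these arrivals, so partial observation adds no difficulty to the proof. With the original weights, the argument gives a finite-horizon bound that implies the original one. It extends to the reduced action space and, in symmetric networks, to the FS policy.

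\begin{thebibliography}{9}
\bibitem{Kaul} S. Kaul, M. Gruteser, V. Rai, and J. Kenney, ``Minimizing age of information in vehicular networks,'' in \emph{Proc. IEEE SECON}, 2011.
\bibitem{Neely} M. J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.
\bibitem{KM} I. Kadota and E. Modiano, ``Minimizing the age of information in wireless networks with stochastic arrivals,'' in \emph{Proc. ACM MobiHoc}, 2019, arXiv:1905.07020.
\bibitem{LZGC} J. Liu, R. Zhang, A. Gong, and H. Chen, ``Optimizing age of information in wireless uplink networks with partial observations,'' arXiv:2202.03152, 2022.
\bibitem{LWC} J. Liu, Q. Wang, and H. Chen, ``Optimizing information freshness in uplink multiuser MIMO networks with partial observations,'' arXiv:2401.02218, 2024.
\bibitem{ZK} Z. Zhao and I. Kadota, ``Optimizing age of information without knowing the age of information,'' in \emph{Proc. IEEE INFOCOM}, 2025, arXiv:2501.06688.
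\bibitem{HMD} Y.-P. Hsu, E. Modiano, and L. Duan, ``Scheduling algorithms for minimizing age of information in wireless broadcast networks with random arrivals: The no-buffer case,'' arXiv:1712.07419, 2017.
\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{th:main}}\label{app:main}
Fix $t\ge1$. An arrival in slot $t-1$ first affects the state in slot $t$, whereas $\bm h_t$ records only earlier slots. Hence $x_{t-1,i}$ is independent of $\bm h_t$, and
\begin{equation}\label{eq:fresh}
\Pr(d_{t,i}=1\mid\bm h_t)=\lambda_i .
\end{equation}
Suppose that $d_{t,i}=1$ and that action $\bm a$ schedules device $i$. The device is active because $D_{t,i}\ge2$. Whichever other devices are active, it is decoded with probability at least $p(|\bm a|)$ by \eqref{eq:mono}, and then $D_{t+1,i}=2$. In every other case $D_{t+1,i}\le D_{t,i}+1$. Therefore, for all $i$ and all $\bm a\in\mathcal A$,
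\begin{equation}\label{eq:one}
\E_{t,\bm a}[D_{t+1,i}-D_{t,i}]\le1-\lambda_ia_ip(|\bm a|)(D_{t,i}-1).
\end{equation}

The minimum of the drift is at most its average under $\xi$. By \eqref{eq:one}, \eqref{eq:psi} and $\beta_i\lambda_i\psi_i=\omega_i$, the DS action thus satisfies
\begin{equation}\label{eq:two}
\Delta(t,\bm a_t)\le\frac1N\sum_i\bigl[\beta_i-\omega_i(D_{t,i}-1)\bigr].
\end{equation}

Take expectations and average over $t=1,\dots,T$. The left side telescopes, and $L(T+1)\ge L(1)$ by \eqref{eq:basic}, so
\begin{equation}\label{eq:three}
0\le\frac{\E[L(T+1)]-L(1)}{T}\le\frac1N\sum_i(\beta_i+\omega_i)-J_T .
\end{equation}
This is \eqref{eq:main}. Since $1\le1/\lambda_i^2$, letting $T\to\infty$ gives \eqref{eq:old}. \qed

\section{Proof of Theorem~\ref{th:red}}\label{app:red}
We split \eqref{eq:one} into the two inequalities
\begin{equation}\label{eq:split}
\begin{split}
\E_{t,\bm a}[D_{t+1,i}-D_{t,i}]&\le1-a_ip(|\bm a|)G_{t,i},\\
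G_{t,i}&\ge\lambda_i(D_{t,i}-1).
\end{split}
\end{equation}
For the first, condition also on $\bm d_t$. Decoding device $i$ lowers its next AoI by $D_{t,i}-d_{t,i}$. Whenever this amount is positive, decoding has probability at least $a_ip(|\bm a|)$. Averaging over $\bm d_t$ proves the inequality. The second follows from \eqref{eq:fresh} and $D_{t,i}-d_{t,i}\ge0$.

Let $\xi(\bm a)>0$, $K=|\bm a|$ and $\hat{\bm a}=\hat{\bm a}_t(K)$. The policy may select $\hat{\bm a}$, which collects the $K$ largest values of $\beta_iG_{t,i}$. Hence
\begin{align*}
N\Delta(t,\bm a_t)\le N\Delta(t,\hat{\bm a})
&\le\sum_i\beta_i-p(K)\sum_i\hat a_i\beta_iG_{t,i}\\
&\le\sum_i\beta_i-p(K)\sum_ia_i\beta_iG_{t,i}.
\end{align*}
Averaging under $\xi$ gives, for arbitrary positive weights,
\begin{equation}\label{eq:G}
N\Delta(t,\bm a_t)\le\sum_i\beta_i(1-\psi_iG_{t,i}).
\end{equation}
For $\beta_i=\omega_i/(\lambda_i\psi_i)$, the second inequality in \eqref{eq:split} turns this into \eqref{eq:two}, and \eqref{eq:three} follows as before. \qed

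\section{Proof of Proposition~\ref{prop:belief}}\label{app:belief}
Fix a value $\bm h$ of $\bm h_t$ with positive probability. For each slot $1\le\tau<t$, it specifies $\bm D_\tau$, the action, the active set and the decoded set. Call an arrival sequence of device $i$ \emph{compatible} if the local ages it generates equal the observed ones and satisfy $d_{\tau,i}<D_{\tau,i}$ at each failed transmission of $i$.

Given all arrival sequences, $\bm h$ has probability zero unless each of them is compatible. If all are compatible, its probability is the product over $\tau$ of the probability of the listed decoded set given the listed active set. This product depends only on $\bm h$. By Bayes' rule, the posterior is therefore the product of the individual priors, each conditioned on compatibility.

For device $i$, the conditions from slots $\tau\le s$ concern only arrivals before slot $s$, and we have $d_{s,i}=k$ under them. Every later condition comes from a failed transmission in some slot $\tau$. Since $D_{\tau,i}=k+\tau-s$, it states that an arrival occurred in slots $s,\dots,\tau-1$. There is no such condition if $u=0$. If $u>0$, the first one has $\tau=s+m$ and implies all the others. The claim follows because arrivals before slot $s$ are independent of the later ones under the prior. \qed

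\section{Proof of Corollary~\ref{cor:sym}}\label{app:sym}
For every $\xi$, we have $\sum_i\psi_i=\sum_{\bm a}\xi(\bm a)|\bm a|p(|\bm a|)\le n^*p(n^*)$. The Cauchy--Schwarz inequality then gives
\[
\sum_i\frac1{\psi_i}\ge\frac{N^2}{\sum_i\psi_i}\ge\frac{N^2}{n^*p(n^*)}.
\]
The uniform distribution on the actions of size $n^*$ has $\psi_i=n^*p(n^*)/N$ for all $i$ and attains equality. Its weights $\beta_i$ are equal, and scaling all weights by a common factor changes none of the four policies. Each policy minimizes the drift over a set containing $\hat{\bm a}_t(n^*)$, so Theorem~\ref{th:red} yields \eqref{eq:sym}. \qed

\end{document}
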